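# Temporal Logic Trajectory Synthesis Is Undecidable for Generic High-Dimensional Continuous-Time Linear Systems with Seven or More Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undecidability proofs in control usually encode a machine in carefully chosen coefficients. This leaves the hope that complete temporal logic synthesis is possible for typical systems. We show that the hope fails in continuous time. Fix $m\ge7$ inputs and a sufficiently large state dimension. For every system $\dot x=Ax+Bu$ outside a proper algebraic set, started at an equilibrium in the interior of the constraints, trajectory synthesis from Temporal Logic over Reals (RTL) is undecidable. The specifications only compare single coordinates with constants. The same formulas encode the halting problem after any sufficiently small perturbation of the matrices, the initial state and the predicates. The result also holds for sampled systems when the planner may choose any period below a fixed small bound. It does not cover a prescribed sampling period or time-varying disturbances.

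## I. Introduction

A planner for a safety-critical system should either produce a trajectory that performs the task or report that none exists. Rodrigues da Silva, Kurtz and Lin [1] pursue this goal for high-dimensional linear systems and RTL specifications. Their guarantees concern a sampled model and allow an error $\delta$ in the dynamics. The sampling period is assumed short enough for predicates to change one at a time, and $\delta$ is meant to be negligible. The underlying question is whether synthesis can be complete for the plant itself.

General undecidability theorems do not settle this for a typical plant, since they concern systems designed to compute. A folklore conjecture in verification holds that undecidability comes from exact, fragile data and disappears for robust instances [2], [3]. One might therefore expect an algorithm that fails only on degenerate systems, or only when a small change of the data changes the answer.

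We prove that in high dimension, with enough inputs, undecidability is the generic case. For each $m\ge7$ and each $n\ge n_0(m)$ there is a nonzero polynomial in the entries of $(A,B)$ with the following property. If it does not vanish, then synthesis from the origin is undecidable, for any state and input constraints that contain the origin in their interiors. Moreover:

- The matrices are not designed. We choose only the formulas and at most three thresholds per coordinate.
- There is no adversary, and the formulas use only conjunction, disjunction and until.
- There is one neighborhood of the numerical data, independent of the formula, on which all the answers are constant.

Thus every sound procedure fails to terminate, for some formula, on an entire open set of instances. Also, no computable rule selects a sampling period that preserves satisfiability. The bound $n_0(m)$ is large, and we do not optimize it.

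Section II discusses earlier work, and Section III states the problem. Section IV explains the idea. Sections V and VI construct the predicates and formulas and prove that the encoding is sound. Section VII constructs satisfying trajectories. Section VIII gives the main theorem and its consequences, and Section IX concludes.

## II. Related Work

The relevant results fall into three groups: undecidability with exact coefficients, decidability under noise, and noncomputability that survives perturbation.

Reachability is undecidable for piecewise constant derivative systems [4], for simple hybrid automata [5], and for discrete-time linear systems with nonconvex input sets [6]. Henzinger and Raskin [7] showed that undecidability for timed and rectangular automata persists when nearby trajectories cannot be distinguished. Our counters, like theirs, tolerate inexact trajectories. In all these works, however, the constants of the model are exact.

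Adding noise or relaxing constraints yields decision procedures for robust instances [3], [8]–[11], including temporal logic synthesis [12]. Recent results in this direction are [13], [14]. Our theorem is consistent with them because our perturbations are of a different kind. They are constant in time, and they move a predicate together with its negation, as uncertainty about a parameter or a threshold does.

The closest work is that of Graça and Zhong [15]. They construct a vector field with a basin of attraction that stays noncomputable under small perturbations. Their system is purpose-built and stores its tape in an unbounded state space. Ours is an arbitrary generic linear system, and it computes in an arbitrarily small ball. Moore [16] and Cotler and Rezchikov [17] conjecture that generic autonomous systems cannot compute universally. We use control inputs and do not address those conjectures.

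The idea that a generic system of high dimension contains a point with any prescribed finite degeneracy is familiar from Kupka's work on the Fuller phenomenon [18]. We also use the zone theorem [19] and the sampling argument of Clarkson and Shor [20]. We know of no earlier undecidability theorem for synthesis that holds for generic system matrices.

## III. Preliminaries

### A. System

Consider
$$\dot x=Ax+Bu,\qquad x(0)=\bar x,\qquad x\in\mathcal X\subseteq\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^m. \tag{1}$$
A *continuous run* is a solution, of finite or infinite duration, for a piecewise continuous input. In a *sampled run* with period $T_s$, the input is held constant between multiples of $T_s$, and only those instants are observed.

We treat the two cases together. For a sampled run, time intervals consist of sampling instants, and $\dot\phi(t)$ means $(\phi(t+T_s)-\phi(t))/T_s$. The run then satisfies (1) with $(A,B)$ replaced by
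$$A_s=\frac{e^{AT_s}-I}{T_s},\qquad B_s=\frac1{T_s}\int_0^{T_s}e^{At}B\,dt. \tag{2}$$
These matrices tend to $(A,B)$, locally uniformly, as $T_s\to0$.

We use the following *steering bound*. If $(A,B)$ is controllable, there is $C_0\ge1$ such that any $x_0$ can be steered to any $x_1$ within time 1 with $|x|,|u|\le C_0(|x_0|+|x_1|)$. The minimum-energy input achieves this. By continuity of the Gramian, one constant serves all nearby pairs and all small sampling periods.

### B. Temporal Logic over Reals

A *predicate* is a nonconstant affine function $\mu$ of the state. It is *axis-parallel* if $\mu=x_j-\theta$. As in [1], its two literals are $\mu>0$ and $\mu<0$. Multiplying $\mu$ by a nonzero constant at most exchanges the literals, and we do so freely.

Formulas are built from literals and $\top$ by $\wedge$, $\vee$ and $\mathbf U$. A *state formula* contains no $\mathbf U$, and therefore defines an open set. The formula $\varphi_1\mathbf U\varphi_2$ holds at $t$ if $\varphi_2$ holds at some $t'\ge t$ and $\varphi_1$ holds on $[t,t')$. We write $\Diamond\varphi=\top\,\mathbf U\varphi$. A run satisfies a formula if the formula holds at time 0. The release operator of RTL is not needed.

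### C. Counter machines

A two-counter machine has a finite state set $Q$, an initial state $q_0$ and a halting state. Each other state carries one of two instructions:

- increment counter $i$ and go to $q'$;
- if counter $i$ is zero go to $q'$, and otherwise decrement it and go to $q''$.

By Minsky's theorem [21], we can fix a machine for which
$$H=\{N\in\mathbb N:\text{the machine halts from counter values }(N,0)\}$$
is undecidable. The set $H$ is recursively enumerable, so its complement is not.

### D. Problem formulation

The *data* of an instance are $\mathcal D=(A,B,\bar x,\mu_1,\dots,\mu_p)$, regarded as a point of a Euclidean space.

**Problem 1.** Fix $\mathcal D$, $\mathcal X$ and $\mathcal U$. Given a formula over the predicates of $\mathcal D$, decide whether some continuous run satisfies it. In the *sampled version*, also fix $T_0>0$, and decide whether some sampled run with period $T_s\le T_0$ satisfies it.

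## IV. Overview

With strict predicates and uncertain coefficients, we cannot simply require a quantity to stay constant. We therefore store each counter as an upper and a lower bound, and require that the bounds only drift apart. Even this one-sided requirement must be exact, since a fixed error would corrupt long computations. The formula obtains exactness by making the trajectory calibrate the predicates.

**Example 1.** Suppose that $\dot w=\mu+g$, where the sign of $w$ can be tested, $\mu$ is a predicate, and $g$ is an unknown concave function of time. If $w$ passes from negative to positive while $\mu<0$, then $g>0$ at some instant. Require this experiment both before and after an interval. Concavity gives $g>0$ throughout the interval, so there $\mu>0$ forces $w$ to increase. No numerical coefficient enters the argument.

Section V finds this structure, with several variables, in every generic system. It also finds a state near which all the offsets $g$ can be adjusted independently. If the machine halts, the controller approaches that state with the precision the computation needs. It then performs the computation in time of order $\lambda$, with velocities of order $\lambda^2$ and displacements of order $\lambda^3$. The additional input is of order $\lambda$, so the constraints are met when $\lambda$ is small.

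## V. Choice of Predicates

### A. Fast and slow functions

Let $b=(b_1,\dots,b_m)$ be predicates such that $\nabla b\,B$ is invertible. Call an affine function $s$ *slow* if $\nabla s\,B=0$. Every affine function is uniquely of the form $c\cdot b+s$ with $s$ slow. For slow $s$, the derivative $\dot s=\nabla s\,Ax$ is a function of the state alone. We write
$$\dot s=Ds+\rho_s\cdot b,\qquad Ds\text{ slow}. \tag{3}$$

Put $z_0=b_1$, and take $m$ further predicates $z_1,\dots,z_m$, scaled so that
$$z_i=b_1+\sum_{l\ge2}c_{il}b_l+w_i,\qquad w_i\text{ slow}. \tag{4}$$
Here $w_0=0$ and $c_{0l}=0$. We call $w_0,\dots,w_m$ the *variables*. They satisfy
$$w_i-w_j=z_i-z_j+\sum_{l\ge2}(c_{jl}-c_{il})b_l. \tag{5}$$

**Definition 1.** Suppose that the coefficients in (5) are nonzero for $i\ne j$. The *test* $w_i\succ w_j$ is the state formula
$$z_i>0\ \wedge\ z_j<0\ \wedge\ \bigwedge_{l\ge2}(c_{jl}-c_{il})b_l>0 .$$

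By (5), the test implies $w_i>w_j$. As a formula, it depends only on the signs of the coefficients.

Let $w=(w_1,\dots,w_m)$. By (3), its *velocity* is
$$v=\dot w=Mb+h,\qquad h=Dw,$$
for an $m\times m$ matrix $M$. If $M$ is invertible, every further predicate has the two forms
$$\mu_j=c_j\cdot b+s_j=d_j\cdot v-\gamma_j, \tag{6}$$
where $d_j=c_jM^{-1}$ is a row vector and $\gamma_j=d_j\cdot h-s_j$ is slow.

A *difference* is a linear form $y\mapsto y_i-y_j$ on $\mathbb R^m$, with $0\le i\ne j\le m$ and $y_0=0$.

### B. Generic systems

Take $b_i=x_i$ for $i\le m$, take $z_i$ proportional to $x_{m+i}-\theta_{m+i}$, and take $\mu_j=x_j-\theta_j$ for $j>2m$. None of the linear parts above depends on the thresholds $\theta_j$. Put $\nu=157m+(m+1)(|Q|+2)$.

**Definition 2.** The pair $(A,B)$ is *generic* if the following hold.

- (G1) It is controllable, and any $m$ rows of $B$ are independent.
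- (G2) $M$ is invertible, and no difference lies in the span of $m-1$ of the forms $d_j$, $j>2m$.
- (G3) For any set of $\nu$ indices $j>m$, the $4\nu$ functions $D^is_j$, $0\le i\le3$, have independent linear parts. Here $s_j$ is the slow part of $x_j-\theta_j$.

Condition (G1) makes the scaling (4) possible and the coefficients in (5) nonzero. With $M$ invertible, it also makes any $m$ of the $d_j$ independent.

**Proposition 1.** *If $n\ge m+4\nu$, the nongeneric pairs lie in the zero set of a nonzero polynomial.*

*Proof.* There are finitely many rank conditions on matrices that depend rationally on $(A,B)$. It suffices to satisfy each one separately. This is clear for (G1).

For (G2), fix $B$ with any $m$ rows independent. Then $M=\nabla w\,AB(\nabla b\,B)^{-1}$, where $\nabla w$ has rank $m$ and depends only on $B$. Hence $M$ takes every value as $A$ varies, while the $c_j$ stay fixed. For a difference $f$, the requirement is that $fM$ avoid the span of $m-1$ of the $c_j$. This holds for almost every $M$.

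For (G3), fix the set of indices and take $B=(I_m,0)^\top$. Choose $A$ so that each selected $x_j$ has three unused coordinates as its first three derivatives. The linear parts in question are then distinct coordinates. ∎

### C. Cones of velocities

We cannot choose the forms $d_j$, but we can select among them. Consider $p$ linear hyperplanes in general position in $\mathbb R^m$. A *cell* is a component of the complement of their union. A *vertex* is a unit vector lying on $m-1$ of them.

The zone theorem [19] states that, in an arrangement of $p$ affine hyperplanes in $\mathbb R^{m-1}$, the cells meeting a given hyperplane have $O(p^{m-2})$ faces in total. It follows that at most $C_mp^{m-2}$ of our vertices lie in the closure of a cell that meets a given linear hyperplane. To see this, centrally project two opposite open hemispheres that together contain all the vertices. A cell contained in one hemisphere is covered directly. Any other cell projects to unbounded cells, and these meet the facets of a large simplex.

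**Lemma 1.** *Given $m\ge3$ and $K$, the following holds for all large $p$. Let $d_1,\dots,d_p$ be linear forms on $\mathbb R^m$, any $m$ of them independent and none proportional to a difference. Then there is $k\in\mathbb R^m$, with all $d_j\cdot k\ne0$, such that for every set $I$ of at most $K$ indices, no difference has a zero in the cone*
$$\{y:(d_j\cdot y)(d_j\cdot k)>0\text{ for all }j\notin I\}.$$

*Proof.* Suppose that there is no such $k$. For each vertex $\omega$, take $k$ in a cell adjacent to $\omega$. We obtain a set $I$, a difference $f$, and a point $y$ of the cone with $f(y)=0$. After a small move within $\ker f$, the point $y$ lies on none of the hyperplanes $\ker d_j$.

Keep each hyperplane independently with probability $1/2$. With probability at least $2^{-K-m}$, the hyperplanes through $\omega$ are kept and the other members of $I$ are dropped. In that event no kept hyperplane strictly separates $\omega$ from $y$. So $\omega$ is a vertex of the sample, and it lies in the closure of a cell meeting $\ker f$. Taking expectations gives
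$$2^{-K-m}\cdot2\binom p{m-1}\le(m+1)^2C_m\,p^{m-2},$$
which is false for large $p$. ∎

Let $m\ge7$. Choose $n_0(m)\ge m+4\nu$ so that Lemma 1 applies with $K=156m$ to $p\ge n_0-2m$ forms. From now on, $n\ge n_0$ and $(A,B)$ is generic. Apply the lemma to the $d_j$, $j>2m$.

The numbers $k_0=0,k_1,\dots,k_m$ are distinct. Order the variables by these numbers. Name the lowest three $Y_0^-,Y_1^-,Y_2^-$, the highest three $Y_0^+,Y_1^+,Y_2^+$, and two of the others $O$ (origin) and $S$ (slider). This is where $m\ge7$ is used. The *gaps* are the twelve differences
$$Y_i^+-O,\qquad O-Y_i^-,\qquad Y_i^+-S,\qquad S-Y_i^-\qquad(i=0,1,2).$$
Every gap $f$ satisfies $f(k)>0$.

Let $a_Y\in\mathbb R^m$ be the velocity that raises the variable $Y$ at unit rate relative to all the others. We use the eleven directions
$$\mathcal A=\{0,\pm a_S\}\cup\{\pm(a_S+a_Y):Y=Y_1^\pm,Y_2^\pm\}.$$

**Proposition 2.** *After changes of sign, the predicates $\mu_j$, $j>2m$, contain the following disjoint blocks.*

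1. *Thirteen* cone blocks, *indexed by $\mathcal A\cup\{\mathsf L,\mathsf R\}$, of $12m$ predicates each. In each block, all $d_j\cdot k>0$, and every gap is a combination of $m$ independent $d_j$ with strictly positive coefficients.*
2. *$|Q|+2$* simplex blocks, *indexed by $Q\cup\{\mathsf E,\mathsf F\}$, of $m+1$ predicates each. In each block, the $d_j$ positively span the dual of $\mathbb R^m$.*

*Proof.* First choose signs so that all $d_j\cdot k>0$. Treat the $13\cdot12$ pairs of a cone block and a gap $f$ in turn. At most $156m$ predicates have been used at any stage. By Lemma 1, $f$ is positive wherever all unused $d_j$ are positive. By the theorems of Farkas and Carathéodory, $f$ is a positive combination of at most $m$ independent unused forms. By (G2), exactly $m$ occur. Add these predicates to the block.

For a simplex block, take any $m+1$ unused predicates. The linear dependence among their forms has no zero coefficient. Change signs to make all its coefficients positive. ∎

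For a block $\beta$, define
$$\mathrm{hi}_\beta=\bigwedge_{j\in\beta}\mu_j>0,\qquad \mathrm{lo}_\beta=\bigwedge_{j\in\beta}\mu_j<0,\qquad \mathrm{out}_\beta=\bigvee_{j\in\beta}\mu_j<0.$$
For a cone block $\beta$ and a gap $f=\sum\alpha_jd_j$ as in Proposition 2, define the *offset* $g_{\beta,f}=\sum\alpha_j\gamma_j$. By (6),
$$\mathrm{hi}_\beta\Rightarrow f(v)>g_{\beta,f},\qquad \mathrm{lo}_\beta\Rightarrow f(v)<g_{\beta,f}. \tag{7}$$
Discard the $\mu_j$ that lie in no block.

### D. Thresholds

Let $G=(h,\gamma)$ collect $h$ and all the $\gamma_j$. In a satisfying run, $G$ will follow a rescaled copy of a polynomial curve $\hat G(\tau)=(\hat h,\hat\gamma)$. Put
$$\hat h=(12-4\tau^2)k,$$
and define $\hat\gamma_j$ as follows.

| Block containing $j$ | $\hat\gamma_j(\tau)$ |
|---|---|
| $a\in\mathcal A$ | $d_j\cdot\big(\Lambda a+(10-\tau^2)k\big)$ |
| $\mathsf L$ | $(12+5\tau-2\tau^2)\,d_j\cdot k$ |
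| $\mathsf R$ | $(12-5\tau-2\tau^2)\,d_j\cdot k$ |
| $q\in Q$ | $d_j\cdot y_q-1$ |
| $\mathsf E$ | $\Lambda'(\tau-\tfrac14)$ |
| $\mathsf F$ | $-\Lambda'(\tau+\tfrac14)$ |

The numbers $\Lambda,\Lambda'$ and the vectors $y_q$ will depend on the computation. The constant second derivative $\hat G''$ does not depend on them, and only $\hat G''$ enters the choice of thresholds.

We add $2n$ axis-parallel predicates describing an open box. Let $\mathrm{Box}$ denote their conjunction, and also the set it defines.

**Proposition 3.** *Let $r>0$ and $\bar x=0$. The length of $k$, thresholds in $(-r,r)$, and constants $\kappa,\eta,C>0$ can be chosen so that all data in a neighborhood $\mathcal N_0$ have the following properties.*

- *(P1) The decompositions (3)–(6) exist, the tests are the same formulas, and the conclusions of Proposition 2 hold with the same $k$ and the same blocks.*
- *(P2) The affine map $\Phi=(b,w,G,DG,D^2G)$ is onto, and $\Phi(x^*)=(0,0,0,0,\hat G'')$ for some $x^*\in\mathrm{Box}$.*
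- *(P3) For $\beta\in\{\mathsf E,\mathsf F\}$, we have $|y|\le C\max_{j\in\beta}(-c_j\cdot y)$ for all $y$, and $|\dot s_j|<\eta$ on $\mathrm{Box}$ for $j\in\beta$. For every offset $g$, the time derivative of $Dg$ is less than $-\kappa$ on $\mathrm{Box}$, and $8C\eta|\rho_g|<\kappa$.*
- *(P4) On $\mathrm{Box}$, both $C_0(|\bar x|+|x|)$ and $|(\nabla b\,B)^{-1}\nabla b\,Ax|$ are less than $r/2$.*

*Proof.* We have $D^ih=D^{i+1}w$ and $D^i\gamma_j=d_j\cdot D^{i+1}w-D^is_j$. The $z_1,\dots,z_m$ and the blocks use $\nu$ coordinates. So by (G3), the slow components of $\Phi$ have independent linear parts. These vanish on the range of $B$, where $b$ is an isomorphism. Hence $\Phi$ is onto.

The functions $b,h,DG,D^2G$ are linear and do not depend on the $\theta_j$. Choose $x^*$ with $b=h=0$, $DG=0$ and $D^2G=\hat G''$. Since $\hat G''$ is linear in $k$, shortening $k$ brings $x^*$ as close to the origin as desired. Fix $k$ so that (P4) holds at $x^*$. Set $\theta_j=x_j^*$. Then $w$ and $\gamma$ also vanish at $x^*$, which gives (P2) for any box around $x^*$.

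Positive spanning gives $C$, which we choose with slack. At $x^*$, all the $\dot s_j$ vanish. Also at $x^*$, the time derivative of $Dg_{\beta,f}$ equals $D^2g_{\beta,f}(x^*)$. This is $-2f(k)$ or $-4f(k)$, and is negative. Choose $\kappa$, then $\eta$, and then a box around $x^*$ on whose closure (P3) and (P4) hold.

Under perturbation, rescale the $z_i$ by factors close to 1 to retain (4). All the functions and coefficients then vary continuously with the data, and so does the polytope $\mathrm{Box}$. Since $\Phi$ is onto, $x^*$ can be chosen continuously as well. The remaining conditions are ranks and strict inequalities on compact sets, so they persist. ∎

## VI. Encoding

### A. Scripts

Let $\mathrm{Inv}=\mathrm{Box}\wedge(\mathrm{hi}_{\mathsf E}\vee\mathrm{hi}_{\mathsf F})$. We use two prefixes, a *check* and a *phase*:
$$[\phi]\,\psi=\phi\wedge\psi,\qquad \langle\phi\rangle\,\psi=(\mathrm{Inv}\wedge\phi)\ \mathbf U\ (\mathrm{Inv}\wedge\phi\wedge\psi).$$
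A *script* is a string of prefixes, and it is read as a formula by appending $\top$. It holds when its phases occupy consecutive closed time intervals and its checks hold at the corresponding endpoints.

### B. Calibration

For a gap $f=Y-Z$, define the two experiments
$$\begin{aligned}
\mathrm{rise}(f,\phi)&=\langle\top\rangle[Z\succ Y]\langle\phi\rangle[Y\succ Z],\\
\mathrm{fall}(f,\phi)&=\langle\top\rangle[Y\succ Z]\langle\phi\rangle[Z\succ Y].
\end{aligned}$$
The first forces an instant at which $\phi$ holds and $f(v)>0$. The second forces one at which $\phi$ holds and $f(v)<0$.

For $\beta\in\{\mathsf L,\mathsf R\}$, form three scripts by concatenation:

- $\mathrm{Cal}(\beta)$ consists of $\mathrm{rise}(f,\mathrm{lo}_a\vee\mathrm{lo}_\beta)$ for all $a\in\mathcal A$ and all gaps $f$ with $f(a)=0$;
- $\mathrm{Neg}(\beta)$ consists of $\mathrm{fall}(f,\mathrm{hi}_\beta)$ for all gaps $f$;
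- $\mathrm{Pos}(\beta)$ consists of $\mathrm{rise}(f,\mathrm{lo}_\beta)$ for all gaps $f$.

The computation is placed between
$$\begin{aligned}
\mathrm{Pre}&=\mathrm{Cal}(\mathsf L)\,\mathrm{Neg}(\mathsf L)\,\mathrm{Pos}(\mathsf R)\,\langle\top\rangle[\mathrm{lo}_{\mathsf F}],\\
\mathrm{Post}&=[\mathrm{lo}_{\mathsf E}]\,\mathrm{Pos}(\mathsf L)\,\mathrm{Neg}(\mathsf R)\,\mathrm{Cal}(\mathsf R).
\end{aligned}$$

### C. The machine

Define
$$\begin{aligned}
\mathrm{move}(a)&=\langle\mathrm{hi}_{\mathsf E}\wedge(\mathrm{hi}_0\vee\mathrm{hi}_a\vee\mathrm{hi}_{-a})\rangle,\\
\mathrm{hold}&=\mathrm{move}(0),\qquad \mathrm{goto}(q)=\mathrm{hold}\,[\mathrm{hi}_q],\\
\mathrm{carry}(Y,\phi,\psi)&=\mathrm{move}(a_S)\,[\phi]\ \mathrm{move}(a_S+a_Y)\,[\psi].
\end{aligned}$$
A carry first positions the slider and then moves it together with $Y$. The variables $Y_0^\pm$ bound a unit length. For $i=1,2$, let
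$$\begin{aligned}
\mathrm{inc}_i&=\mathrm{carry}(Y_i^+,\,O\succ S,\,S\succ Y_0^+)\ \mathrm{carry}(Y_i^-,\,S\succ O,\,Y_0^-\succ S),\\
\mathrm{dec}_i&=\mathrm{carry}(Y_i^+,\,Y_0^-\succ S,\,S\succ O)\ \mathrm{carry}(Y_i^-,\,S\succ Y_0^+,\,O\succ S).
\end{aligned}$$

Put $\mathrm{pad}=\mathrm{hold}\ \mathrm{inc}_1\,\mathrm{dec}_1\,\mathrm{hold}$. For a state $q$ with an increment instruction, let $\mathrm{Step}_q=\mathrm{pad}\ \mathrm{inc}_i\,\mathrm{goto}(q')$. For a branching instruction, let
$$\mathrm{Step}_q=\big(\mathrm{pad}\,[Y_0^-\succ Y_i^+]\,\mathrm{goto}(q')\big)\vee\big(\mathrm{pad}\,[Y_i^-\succ O]\,\mathrm{dec}_i\,\mathrm{goto}(q'')\big).$$
Let $\mathrm{Prog}=\bigwedge_q(\mathrm{out}_q\vee\mathrm{Step}_q)$, the conjunction being over the nonhalting states.

With $\mathrm{zero}_i=\mathrm{hold}\,[Y_i^+\succ O]\,\mathrm{hold}\,[O\succ Y_i^-]$, the initialization is
$$\mathrm{Init}_N=\langle\top\rangle[Y_0^+\succ Y_0^-]\,\mathrm{hold}\,[Y_0^-\succ O]\ \mathrm{zero}_1\,\mathrm{zero}_2\,(\mathrm{inc}_1)^N\,\mathrm{goto}(q_0).$$
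The specification is
$$\varphi_N=\Diamond\big(\mathrm{Pre}\ \mathrm{Init}_N\,\langle\mathrm{Prog}\rangle\,\mathrm{Post}\big). \tag{8}$$
It is computable from $N$, and it is the same formula for all data in $\mathcal N_0$.

### D. Soundness

In this subsection the data lie in $\mathcal N_0$, and a run is any solution of (1) under either meaning of the dot. No bound on the input is assumed.

The input enters the second derivative of an offset, so offsets need not be concave as in Example 1. The blocks $\mathsf E$ and $\mathsf F$ restore the consequence of concavity that we need.

**Lemma 2.** *Suppose that $\mathrm{Inv}$ holds on $[t_1,t_3]$, and that this interval contains instants $t_{\mathsf E}$ and $t_{\mathsf F}$ satisfying $\mathrm{lo}_{\mathsf E}$ and $\mathrm{lo}_{\mathsf F}$, respectively. Then every offset $g$ satisfies*
$$g(t_2)\ge\min\{g(t_1),g(t_3)\}\qquad\text{for all }t_2\in[t_1,t_3].$$

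*Proof.* Let $T=t_3-t_1$. If $\mathrm{hi}_{\mathsf E}$ holds at $t$, then $\mu_j(t)>\mu_j(t_{\mathsf E})$ for all $j\in\mathsf E$. By (6) and (P3),
$$c_j\cdot(b(t)-b(t_{\mathsf E}))>-\eta T\qquad(j\in\mathsf E),$$
so $|b(t)-b(t_{\mathsf E})|\le C\eta T$. The same holds for $\mathsf F$. At $t_{\mathsf F}$, the formula $\mathrm{Inv}$ forces $\mathrm{hi}_{\mathsf E}$. Therefore $|b(t)-b(t_{\mathsf E})|\le2C\eta T$ throughout the interval.

Suppose that the conclusion fails. Then $t_1<t_2<t_3$, and the mean of $\dot g$ is negative on $[t_1,t_2)$ and positive on $[t_2,t_3)$. Recall that $\dot g=Dg+\rho_g\cdot b$.

The function $Dg+\kappa t$ is nonincreasing. The mean times of the two intervals differ by $T/2$, in both time models. Hence the mean of $Dg$ drops by at least $\kappa T/2$ from the first interval to the second. The mean of $\rho_g\cdot b$ changes by at most $4C\eta|\rho_g|T<\kappa T/2$. So the mean of $\dot g$ decreases, which is a contradiction. ∎

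**Proposition 4.** *If a run satisfies $\varphi_N$, then $N\in H$. Moreover, each step of the halting computation occupies a separate time interval of positive length, and all these intervals lie in one interval on which $\mathrm{Box}$ holds.*

*Proof.* Fix times witnessing the script in (8). The formula $\mathrm{Inv}$ holds throughout the script. Let $t_{\mathsf F}$ be the end of $\mathrm{Pre}$ and $t_{\mathsf E}$ the start of $\mathrm{Post}$.

*Calibration.* Fix $a\in\mathcal A$ and a gap $f$ with $f(a)=0$. The script $\mathrm{Cal}(\mathsf L)$ gives an instant $t_1$ at which $f(v)>0$ and $\mathrm{lo}_a\vee\mathrm{lo}_{\mathsf L}$ holds. By (7), $\mathrm{Neg}(\mathsf L)$ and $\mathrm{Pos}(\mathsf L)$ give instants $t_2$ and $t_3$ with
$$t_1\le t_2\le t_{\mathsf F}\le t_{\mathsf E}\le t_3,\qquad g_{\mathsf L,f}(t_2)<0<g_{\mathsf L,f}(t_3).$$
Lemma 2 yields $g_{\mathsf L,f}(t_1)<0$. Since $f(v)>0$ at $t_1$, (7) excludes $\mathrm{lo}_{\mathsf L}$ there. Hence $\mathrm{lo}_a$ holds, and $g_{a,f}(t_1)>0$.

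The mirror argument with $\mathsf R$ gives an instant in $\mathrm{Post}$ at which $g_{a,f}>0$. By Lemma 2 again, $g_{a,f}>0$ on $[t_{\mathsf F},t_{\mathsf E}]$. This also applies to the directions $-a$ and $0$. Together with (7), it proves:

(∗) During a phase $\mathrm{move}(a)$ inside $[t_{\mathsf F},t_{\mathsf E}]$, the quantity $f(w)$ is nondecreasing for every gap $f$ with $f(a)=0$.

*Counters.* Let $e$ be the value of $Y_0^--O$ at the first test of $\mathrm{Init}_N$. By (∗) and the second test, $e>0$. After $\mathrm{zero}_2$ we have
$$Y_i^--O\ \le\ \ell_ie\ \le\ Y_i^+-O\qquad(i=0,1,2), \tag{9}$$
with $\ell_0=1$ and $\ell_1=\ell_2=0$.

Consider further phases inside $[t_{\mathsf F},t_{\mathsf E}]$. By (∗), $\mathrm{hold}$ and $\mathrm{move}(a_S)$ preserve (9). The phase $\mathrm{move}(a_S+a_Y)$ preserves every inequality in (9) that does not involve $Y$. During this phase, the change in $Y-O$ is at least the change in $S-O$ if $Y$ is an upper bound, and at most that change if $Y$ is a lower bound.

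In the four carries that define $\mathrm{inc}_i$ and $\mathrm{dec}_i$, the tests and the case $i=0$ of (9) force the change in $S-O$ to be, respectively,
$$>e,\qquad <e,\qquad >-e,\qquad <-e.$$
Thus $\mathrm{inc}_i$ and $\mathrm{dec}_i$ preserve (9), with $\ell_i$ replaced by $\ell_i+1$ and $\ell_i-1$. Under (9), the test $Y_0^-\succ Y_i^+$ implies $\ell_i<1$, and the test $Y_i^-\succ O$ implies $\ell_i>0$.

*Control states.* Say that an instant of the phase $\langle\mathrm{Prog}\rangle$ *represents* $(q,\ell_1,\ell_2)$ if $\mathrm{hi}_q$ and (9) hold there. The first instant of the phase represents $(q_0,N,0)$.

Let $t$ represent a nonhalting configuration. Then $\mathrm{out}_q$ fails at $t$, so $\mathrm{Step}_q$ holds. All its phases satisfy $\mathrm{hi}_{\mathsf E}$, which fails at $t_{\mathsf E}$. Therefore the step ends before $t_{\mathsf E}$. By the preceding paragraphs, it takes the correct branch, and its endpoint represents the next configuration.

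Each step contains $\mathrm{inc}_1$, during which $S-O$ varies by more than $e$. The velocity $v$ is bounded on $\mathrm{Box}$, so the durations of the steps have a positive lower bound. Only finitely many steps fit before $t_{\mathsf E}$. Hence the machine halts. ∎

## VII. Trajectory Construction

Fix data in $\mathcal N_0$ and a number $N\in H$.

### A. The ideal motion

A *profile* is a continuous, piecewise $C^1$ function $V:[-4,4]\to\mathbb R^m$, together with a primitive $W$. We read state formulas on a profile as follows:

- a block predicate $\mu_j$ has the value $d_j\cdot V-\hat\gamma_j$;
- the test $w_i\succ w_j$ holds when $V=\hat h$ and $W_i>W_j$, where $W_0=0$;
- $\mathrm{Box}$ always holds.

A *schedule* is a finite list of compact intervals, possibly single instants, each labeled with a state formula required to hold on it.

**Proposition 5.** *For suitable $\Lambda,\Lambda'$ and $y_q$, some profile meets a schedule with the following properties. The tests occur at distinct single instants. Every continuous or sampled run that meets the schedule, after any order-preserving relocation of its endpoints, satisfies $\varphi_N$.*

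*Proof.* An *excursion at $\tau_0$* is a closed polygonal path $\pi$ based at $\hat h(\tau_0)$. To perform it on an interval, rescale its parameter and set $V=\pi+\hat h(\tau)-\hat h(\tau_0)$. Then $V=\hat h$ at both ends.

Suppose that a formula in the block literals holds along $\pi$ when $\hat\gamma$ is frozen at $\tau_0$. By compactness, it holds when $\pi$ is performed on any interval sufficiently close to $\tau_0$. By pausing at one point of $\pi$, we can also bring the mean of $V$ as close to that point as desired. We ignore the blocks $\mathsf E$ and $\mathsf F$ until Step 5.

*Step 1: a computation with exact moves.* For small $\zeta>0$, start with the following values relative to $O$:
$$Y_0^\pm=1\pm\zeta,\qquad Y_1^\pm=Y_2^\pm=\pm\zeta,\qquad S=0.$$
Follow $\mathrm{Init}_N$ and the correct branches of the halting computation. Implement each $\mathrm{move}(a)$ by a displacement that is a real multiple of $a$. Choose it so that the next slider test holds with margin $\zeta$. An increment or decrement then changes $Y_i^+$ by $\pm1+3\zeta$ and $Y_i^-$ by $\pm1-3\zeta$. The computation is finite, so for small $\zeta$ all the tests hold strictly.

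*Step 2: the moves.* We work near $\tau_0=0$, where $\hat h=12k$. Since $\mathcal A$ is symmetric, every nonzero displacement can be written $\alpha a$ with $\alpha>0$. Use the excursion
$$12k\ \to\ \sigma k\ \to\ \Lambda a+11k$$
and back, with $\sigma$ large. Its first segment satisfies $\mathrm{hi}_0$, and by convexity its second satisfies $\mathrm{hi}_a$. Pause so that its mean is within 1 of $\Lambda a+11k$, and give it duration $\varepsilon\alpha$.

For a zero displacement, use an excursion within $\mathrm{hi}_0$, of duration at most $\varepsilon$, whose mean is within 1 of $12k$. Take it to be constant, except as described in Step 3.

At the ends of the excursions, $W/(\varepsilon\Lambda)$ now differs from the computation of Step 1 by $O(1/\Lambda)$. The implied constant is independent of $\Lambda$ and of small $\varepsilon$. Fix $\Lambda$ so large that all the tests remain true.

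*Step 3: the control states.* On a profile, $\mathrm{hi}_q$ describes a translate $y_q+\Delta_q$ of a fixed bounded open simplex containing 0. The formula $\mathrm{out}_q$ holds outside its closure.

Choose pairwise nonparallel vectors $k_q$ near $k$, and put $y_q=12k+\sigma'k_q$. For large $\sigma'$, the closed simplex at $y_q$ misses the excursions used for nonzero displacements, the segment $[11k,12k]$, and the segments $[12k,y_{q'}]$ for $q'\ne q$.

For $\mathrm{goto}(q)$, use the excursion from $12k$ to $y_q$ and back, pausing at $12k$ as Step 2 requires. It satisfies $\mathrm{hi}_0$, and the check $[\mathrm{hi}_q]$ is met at its tip. Its return half serves as the first hold of the next step, if there is one. Now choose $\varepsilon$ so small that all the frozen conditions persist and the computation fits in $[0,1/8]$. Afterwards keep $V=\hat h$ until $\tau=1/2$, where $\langle\mathrm{Prog}\rangle$ ends.

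*Step 4: the calibrations.* Perform the experiments of $\mathrm{Pre}$ on short disjoint intervals near $\tau_0=-3,-2,-1$.

- At $-3$, we have $\hat h=-24k$. The cone $\mathsf L$ has apex $-21k$, and the cone $a$ has apex $\Lambda a+k$. For $\mathrm{Cal}(\mathsf L)$, use $-24k\to-\sigma k\to\Lambda a+k/2$ and back, with $\sigma$ large. The first segment satisfies $\mathrm{lo}_{\mathsf L}$ and the second satisfies $\mathrm{lo}_a$. Pause at the tip, where $f$ has the value $f(k)/2>0$.
- At $-2$, we have $\hat h=-4k$, and $\mathsf L$ has apex $-6k$. So $V=\hat h$ satisfies $\mathrm{hi}_{\mathsf L}$ and decreases every gap.
- At $-1$, we have $\hat h=8k$, and $\mathsf R$ has apex $15k$. So $V=\hat h$ satisfies $\mathrm{lo}_{\mathsf R}$ and increases every gap.

The experiments of $\mathrm{Post}$ are the mirror images, near $1,2,3$. In each experiment, the change $\Delta$ in $f(W)$ has the required sign. Both tests therefore hold if the experiment starts with $f(W)=-\Delta/2$. The preceding phase $\langle\top\rangle$ leaves $V$ free, so it can bring $W$ to any desired value. The first phase of $\mathrm{Init}_N$ prepares the initial value for Step 2 in the same way.

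*Step 5: the last two blocks.* The profile is now fixed. Take $\Lambda'>8\max_{j,\tau}|d_j\cdot V(\tau)|$. Then $\mathrm{hi}_{\mathsf E}$ holds for $\tau\le1/8$ and $\mathrm{hi}_{\mathsf F}$ holds for $\tau\ge-1/8$. Also, $\mathrm{lo}_{\mathsf F}$ holds at $-1/2$ and $\mathrm{lo}_{\mathsf E}$ holds at $1/2$.

The schedule lists $\mathrm{Inv}$ on the whole interval, and the phases and checks of $\mathrm{Pre}$, $\mathrm{Init}_N$, the executed steps and $\mathrm{Post}$. It also lists $\mathrm{out}_q$ on the closure of the part of $\langle\mathrm{Prog}\rangle$ outside the excursions to $y_q$. For nonhalting $q$, the formula $\mathrm{Step}_q$ holds at every instant of such an excursion, because it begins with a hold. So the schedule implies $\mathrm{Prog}$ throughout its phase, and hence implies $\varphi_N$. This deduction uses only the order of the endpoints. ∎

### B. Dynamical feasibility

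**Proposition 6.** *Some continuous run with $|x|,|u|<r$ meets the schedule before time 2, after a change of time scale and origin, and then comes to rest at the origin.*

*Proof.* Choose a smooth function $\chi:[-4,4]\to\mathbb R^m$ as follows. At the instant of a test $w_i\succ w_j$, let $\chi_1=-(W_i+W_j)/2$. For $l\ge2$, let $\chi_l$ be small at that instant, with the sign of $c_{jl}-c_{il}$. By (4), the values $(b,w)=(\chi,W)$ then satisfy the test strictly.

For small $\lambda>0$, put $t=\lambda\tau$ and prescribe
$$b(t)=\lambda^2M^{-1}\big(V(\tau)-\hat h(\tau)\big)+\lambda^3\chi(\tau).$$
The input $u=(\nabla b\,B)^{-1}(\dot b-\nabla b\,Ax)$ realizes this, and $\dot b=O(\lambda)$. By (P2), we can start at a state $x^*+O(\lambda)$ at which $b$ has the prescribed value and
$$w=\lambda^3W(-4),\qquad G=\lambda^2\hat G(-4),\qquad DG=\lambda\hat G'(-4).$$

The motion lasts $8\lambda$, so $x=x^*+O(\lambda)$ and $D^2G=\hat G''+O(\lambda)$ throughout. Integrate (3) repeatedly, using $b=O(\lambda^2)$ and $v=Mb+h$. This gives, uniformly in $\tau$,
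$$\begin{aligned}
DG&=\lambda\hat G'+O(\lambda^2),&\qquad G&=\lambda^2\hat G+O(\lambda^3),\\
v&=\lambda^2V+O(\lambda^3),& w&=\lambda^3W+O(\lambda^4).
\end{aligned}$$

Thus $\lambda^{-2}\mu_j\to d_j\cdot V-\hat\gamma_j$ uniformly for every block predicate. At each test instant $V=\hat h$, so $\lambda^{-3}(b,w)\to(\chi,W)$. The schedule consists of finitely many open conditions on compact intervals. It is therefore met for small $\lambda$.

By (P4), $|x|,|u|<r$ during this motion. By the steering bound and (P4), we can reach its initial state from $\bar x$ within time 1, and steer its final state to the origin, under the same bounds. ∎

### C. Sampling

**Proposition 7.** *Suppose that the predicate hyperplanes are distinct, and that none contains $\bar x$ or the origin. Then, for all sufficiently small $T_s$, some sampled run with $|x|,|u|<r$ satisfies $\varphi_N$ and comes to rest at the origin. At most one predicate changes sign in each of its transitions.*

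*Proof.* Take the run of Proposition 6 up to its arrival at the origin. It avoids all the hyperplanes on some initial interval $[0,t_0]$. By controllability, a small change of the input on that interval shifts the rest of the run by $e^{A(t-t_0)}y$, for any small $y$.

Two of the hyperplanes are either disjoint or meet in a flat of dimension $n-2$. The values of $y$ for which the shifted run meets this flat form a locally Lipschitz image of a subset of $\mathbb R^{n-1}$. They therefore form a null set. Choose a small $y$ outside all these sets. The shifted run still meets the schedule and the bounds, and no two predicates vanish on it simultaneously.

Sample and hold its input. As $T_s\to0$, the resulting runs converge to it uniformly. For small $T_s$, they meet the schedule with its endpoints rounded to sampling instants. By compactness, they also change at most one sign per transition. The final state is close to the origin. The steering bound brings it there without meeting any hyperplane. ∎

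## VIII. Undecidability for Generic Systems

### A. Main theorem

**Theorem 1.** *For every $m\ge7$ there is $n_0(m)$ such that, for every $n\ge n_0(m)$, the following holds for all $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ outside the zero set of a nonzero polynomial.*

*Let $r>0$. There are at most $3n$ axis-parallel predicates $\mu$ with rational thresholds in $(-r,r)$, a neighborhood $\mathcal N$ of the data $(A,B,0,\mu)$, a number $T_0>0$, and a computable sequence of formulas $\varphi_N$ with the following properties. For all data in $\mathcal N$, and all sets $\mathcal X,\mathcal U$ containing the balls of radius $r$ about the origin:*

1. *If $N\in H$, then a continuous run satisfies $\varphi_N$, and so does a sampled run for every sufficiently small period. These runs come to rest at the origin. The sampled runs change at most one predicate per transition.*
2. *If $N\notin H$, then no continuous run and no sampled run with period at most $T_0$ satisfies $\varphi_N$.*

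*In particular, both versions of Problem 1 are undecidable for all data in $\mathcal N$.*

*Proof.* Proposition 1 supplies the polynomial. Proposition 3 supplies $\mathcal N_0$ and at most three predicates per coordinate. The formulas are given by (8).

Move the thresholds slightly within $\mathcal N_0$ so that they are rational, nonzero and distinct. Choose an open box $\mathcal N\subseteq\mathcal N_0$ with rational corners around the resulting data, and choose $T_0$. Make both so small that the hypothesis of Proposition 7 holds on $\mathcal N$, and that the replacement (2) maps $\mathcal N$ into $\mathcal N_0$ whenever $T_s\le T_0$.

Propositions 6 and 7 give the first claim. Proposition 4 gives the second, applied to the data containing $(A_s,B_s)$ in the sampled case. ∎

**Remark 1.** The undecidability does not come from information hidden in real coefficients. The exceptional set is contained in an algebraic hypersurface, and every rational pair outside it is covered. For example, a pair with independent uniform integer entries in $[-L,L]$ is covered with probability tending to 1 as $L\to\infty$.

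### B. Consequences for completeness

In the following corollaries, $m$, $n$ and $(A,B)$ are as in Theorem 1, and $\mathcal X,\mathcal U$ are fixed neighborhoods of the origin.

A procedure for Problem 1 may request rational approximations of the data, with any strict error bound. Call it *sound* if it never gives a wrong answer. It is allowed to run forever.

**Corollary 1.** *For every sound procedure there is a formula $\varphi_N$ that is unsatisfiable for all data in $\mathcal N$, and on which the procedure fails to terminate for all data in $\mathcal N$.*

*Proof.* Otherwise, for each $N\notin H$, the procedure answers "unsatisfiable" for some data in $\mathcal N$. It has then read finitely many approximations, and these are also valid for some rational data in $\mathcal N$. Search over all rational data in $\mathcal N$ and all finite lists of valid approximations. By soundness, this search finds the answer "unsatisfiable" exactly when $N\notin H$. The complement of $H$ would then be recursively enumerable. ∎

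**Corollary 2.** *Let $\bar x=0$. Draw $p$ predicates $x_j-\theta$ independently, with $j$ uniform in $\{1,\dots,n\}$ and $\theta$ uniform in $[-1,1]$. There is $c>0$, depending on the system and its constraints, such that $H$ reduces to Problem 1 with probability at least $1-e^{-c\lfloor p/(3n)\rfloor}$.*

*Proof.* Apply Theorem 1 with a small $r\le1$. With positive probability, a group of $3n$ draws contains a tuple of predicates that places the data in $\mathcal N$. Disjoint groups are independent. ∎

**Corollary 3.** *Fix data in $\mathcal N$. There is no computable function $T:\mathbb N\to\mathbb Q_{>0}$ such that every $\varphi_N$ satisfiable in continuous time is satisfied by a sampled run with period in $[T(N),T_0]$.*

*Proof.* For an offset $g$, the function $Dg$ is bounded on $\mathrm{Box}$ and decreases there at rate at least $\kappa$. So a run can stay in $\mathrm{Box}$ for at most a fixed time $T^*$, uniformly for $T_s\le T_0$. By Proposition 4, a satisfying run with period $T_s$ forces the machine to halt within $T^*/T_s$ steps. The function $T$ would give a computable bound on halting times, and hence decide $H$. ∎

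**Remark 2.** These results do not contradict the completeness statement in [1], which concerns a prescribed period and a tolerance $\delta$. They show that the passage from the plant to such a model cannot be made lossless by a computable choice of period. This remains so although our sampled witnesses are eventually constant and obey the adjacency assumption of [1].

## IX. Conclusion

For generic linear systems with at least seven inputs and sufficiently many states, exact RTL trajectory synthesis from an interior equilibrium is undecidable. This holds in continuous time and when the sampling period can be refined freely. It persists under small changes of the matrices, the initial state and the predicates.

Neither genericity of the plant nor stability of the answer under parameter changes can therefore support a general completeness guarantee. Our witnesses use arbitrarily small and fast motions, which a positive margin or a disturbance model would exclude. Whether generic undecidability also holds with six or fewer inputs, or with a prescribed sampling period, remains open.
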